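# The smaller separator set in optimal discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *optimal discretization* we are given $n$ red and blue points in the plane, and we look for the fewest horizontal and vertical lines that make every cell monochromatic. The exact algorithm of Kozma and Tan [IPEC 2026] enumerates the *free* lines of one orientation, that is, those that are the only separator of at least two red-blue pairs. They proved that $0.4n$ free lines suffice and that $0.3n$ may be needed, and suggested that the right bound is $n/3$.

We show that when points may share coordinates, the worst case is exactly $\lfloor n/3\rfloor$ free lines for every $n\ge 6$. For inputs with distinct coordinates, $n/3$ is not the right answer: some optimal solution has fewer than $0.32n$ lines of one orientation. This is specific to two colors, as with three or more colors the worst case for such inputs is exactly $\lfloor (n-1)/3\rfloor$. For two colors and distinct coordinates the optimal constant remains open, between $0.3$ and $0.32$.

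## 1 Introduction

Let $P$ be a set of $n$ colored points in the plane. A pair of points is *colorful* if its colors differ. A *solution* $(H,V)$ consists of horizontal and vertical lines that avoid $P$ and separate every colorful pair. It is *optimal* if $|H|+|V|$ is minimum. Finding an optimal solution is called *optimal discretization* when there are two colors, and *point separation* when all colors are distinct. The input is in *general position* if no two points share an $x$- or $y$-coordinate.

Once $H$ is known, a best $V$ can be found greedily. Kozma and Tan [6] broke the resulting $2^n$ bound by showing that few lines have to be guessed. A colorful pair is *critical* for a line if no other line of the solution separates it. In an optimal solution every line has a critical pair. The line is *free* if it has at least two, and *pinned* otherwise. We write $H_f$ and $V_f$ for the free lines.

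For two colors, Kozma and Tan proved that some optimal solution has $\min\{|H_f|,|V_f|\}\le 0.4n$, which gives running time $O(1.9602^n)$. In general position their bound also applies to

$$\mu(P)=\min\big\{\min\{|H|,|V|\} : (H,V)\text{ is optimal for }P\big\}.$$

They constructed general-position inputs that force $0.3n$ for both quantities. They left the gap as their main structural question, and proposed $n/3$, their tight bound for point separation, as a plausible answer.

Our first result settles the question for free lines.

**Theorem 1.** *Every optimal solution of every input satisfies $|H_f|+|V_f|\le 2n/3$, and hence $\min\{|H_f|,|V_f|\}\le\lfloor n/3\rfloor$. For every $n\ge6$ there is a two-colored input, with shared coordinates, in which every optimal solution has $|H_f|=|V_f|=\lfloor n/3\rfloor$.*

In general position, the bound known for point separation extends to all colorings.

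**Theorem 2.** *Every input $P$ in general position, with any number of colors, satisfies $\mu(P)\le\lfloor (n-1)/3\rfloor$. For every $n\ge 4$ this is attained with three colors.*

Our main result is that with two colors the constant $1/3$ cannot be approached.

**Theorem 3.** *Every two-colored input $P$ in general position satisfies $\mu(P)\le (8n-4)/25<0.32n$.*

Thus the lower bound of $0.3n$ in [6] can be raised to $n/3$ using shared coordinates, but by at most $0.02n$ without them. The upper bounds also speed up the algorithm of [6], with no change other than the number of lines guessed.

**Corollary 4.** *Optimal discretization can be solved in time $O(1.8899^n)$, and in time $O(1.8718^n)$ for inputs in general position.*

**Further related work.** Călinescu, Dumitrescu, Karloff, and Wan [2] proved APX-hardness and gave a $2$-approximation. Optimal discretization is fixed-parameter tractable in the size of the smaller color class [1] and in the number of lines [7]. Recent work on the more general problem of stabbing rectangles concerns approximation [3, 4]. We know of no bounds on the quantities studied here other than those of [6].

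**Overview of our approach.** Kozma and Tan count points column by column, and replace a pinned line by a perpendicular one. We use both ideas. Counting in rows and columns together gives Theorem 1. In general position we choose a solution with as many nonempty cells as possible. The slack in the bound $n/3$ then contains a sum of nonnegative local terms, which gives Theorem 2. With two colors, local exchanges of lines rule out long stretches without slack. A discharging argument makes this quantitative and gives Theorem 3.

## 2 Free lines in arbitrary inputs

A solution divides the plane into *rows*, *columns*, and *cells*. We identify a cell with the set of its points, and call it *large* if it has at least two. A *contact* of a line $\ell$ is a pair of nonempty cells that share a side on $\ell$. The two cells may have the same color. We write $m(\ell)$ for the number of contacts of $\ell$, and call $\ell$ *thin* if $m(\ell)=1$.

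The critical pairs of $\ell$ are the colorful pairs within its contacts. In an optimal solution, therefore, $m(\ell)\ge1$ for all $\ell$, and no row or column is empty. "Just left of" a point means closer to it than any smaller input coordinate, and likewise in the other directions.

**Observation 5.** *A set $L$ of lines in a solution may be replaced by any lines that separate the colorful pairs separated only by lines of $L$. If $L$ consists of parallel lines, no two of them consecutive, these pairs are the critical pairs of the lines in $L$.*

**Lemma 6.** *An optimal solution with $f$ free and $p$ pinned lines satisfies $3f+2p\le 2n$.*

*Proof.* Consider the graph whose vertices are the nonempty cells and whose edges are the contacts. Let $\Gamma$ be a component, with $N$ cells and $N+x$ points. Let $L$ be the set of lines with a contact in $\Gamma$, and let $m_\Gamma(\ell)$ count these contacts.

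The component occupies $|L|+2$ rows and columns in total, and in each of them it has more cells than contacts. Summing over them gives
$$2N\ge 2+\sum_{\ell\in L}\big(1+m_\Gamma(\ell)\big).$$

Let $b$ be the number of thin free lines in $L$. We claim that $b\le 2x+2$, and may assume $b\ge1$. The contacts of these lines are bridges of $\Gamma$. Deleting them leaves $b+1$ parts, which the bridges join into a tree.

A leaf of this tree consists of all cells of $\Gamma$ on one side of a line. It thus contains all topmost, all bottommost, all leftmost, or all rightmost cells of $\Gamma$. So there are at most four leaves, and $\sum\max\{\deg-2,0\}\le2$, where the sum is over the parts. Each of the $b$ bridges has a large cell at one end, since its line is free. Hence some set of at most $x$ parts covers all edges of the tree, and the claim follows.

We obtain
$$2(N+x)\ge b+\sum_{\ell\in L}\big(1+m_\Gamma(\ell)\big).$$
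Now sum over all components. Every line contributes at least $2$ to the right-hand side. A line with $m(\ell)\ge2$ contributes at least $3$, and so does a thin free line. ∎

**Lower bound.** The following construction completes the proof of Theorem 1.

**Lemma 7.** *For $n\ge6$ and $k=\lfloor n/3\rfloor$, there is a two-colored input of size $n$ in which every optimal solution has $|H_f|=|V_f|=k$.*

*Proof.* Take the $3k$ points
$$R=\{(j,j):2\le j\le 2k-1\},\qquad B=\{(2i,2i-1):1\le i\le k\}\cup\{(1,2),\,(2k-1,2k)\},$$
and add $n-3k$ of the points $(0,0),(-1,-1)$ to $R$.

For each $1\le i\le k$, every solution has a vertical line in the interval $(2i-1,2i)$. For $i\ge2$ it is forced by the points $(2i-1,2i-1)$ and $(2i,2i-1)$, and for $i=1$ by $(1,2)$ and $(2,2)$. Every solution also has a horizontal line in this interval. For $i<k$ it is forced by $(2i,2i-1)$ and $(2i,2i)$, and for $i=k$ by $(2k-1,2k-1)$ and $(2k-1,2k)$.

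These $2k$ lines put the red points in diagonal cells and the blue points in off-diagonal cells. The intervals contain no input coordinate, so all optimal solutions induce this same partition. In each forcing pair, the red point shares its cell with another red point. Hence every line is free. ∎

These inputs limit what can be proved about the number of free lines. They are not computationally hard, as all their lines are forced.

**Analysis of the running time.** The algorithm of [6] has a parameter $\alpha$. It tries every set of at most $\alpha n$ horizontal lines, each just below an input point. It then scans the colorful pairs with equal $x$-coordinates, by increasing height of the upper point. If a pair is still unseparated, it adds a line just below the upper point. Finally it adds a minimum set of vertical lines. It also does the same with the axes exchanged.

We show that $\alpha=1/3$ suffices. Take an optimal solution with $p_H$ pinned horizontal lines. Call a pinned horizontal line *aligned* if the points of its critical pair have equal $x$-coordinates. Choose a maximal set $X$ of pinned, non-aligned horizontal lines, none consecutive with an aligned line or with another member of $X$. By Observation 5, we can replace each line of $X$ by a vertical line. The aligned lines stay pinned.

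Each of the other originally pinned horizontal lines was consecutive with an aligned line or a member of $X$, so there are at most $\frac23p_H$ of them. Thus at most $|H_f|+\frac23p_H$ horizontal lines remain besides the aligned ones. By Lemma 6, this quantity or its vertical counterpart is at most $n/3$. Assume the former.

From bottom to top, raise each aligned line to just below the upper point of its critical pair. Such a move gives no new critical pair to a higher line, so all moves preserve feasibility. By optimality, each aligned line is still the only separator of its pair.

When started from the non-aligned lines, the scan adds exactly the aligned ones. Indeed, suppose it meets an unseparated pair whose upper point has height $y$. By induction it has added all aligned lines belonging to smaller heights. So the line of the solution that separates this pair is the one just below $y$.

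There are at most $(\alpha^\alpha(1-\alpha)^{1-\alpha})^{-n}$ guesses [5]. The base is below $1.8899$ for $\alpha=1/3$. In general position Theorem 3 permits $\alpha=0.32$, and the base is below $1.8718$. This gives Corollary 4.

## 3 Inputs in general position

In this section $P$ is in general position and has any number of colors. Write $\mu=\mu(P)$. After exchanging the axes if necessary, some optimal solution has $|H|=\mu$. We call such solutions *good*. A good solution is *extremal* if no good solution has more nonempty cells.

We fix an extremal solution. Everything proved below holds for every extremal solution, and is invariant under reflection in either axis. We write $[i,j]$ for the cell in column $i$ and row $j$, choosing the origin as convenient.

A line is *turnable* if one perpendicular line can separate all its critical pairs. To *slide* a line is to move it without passing any point in the cells of its contacts. A cell *straddles* a point of its column if it has points both to the left and to the right of it.

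**Observation 8.**

*(a) In a good solution no horizontal line is turnable. In particular, each has at least two critical pairs.*

*(b) Sliding a line of an extremal solution gives a good solution and splits no cell.*

*Proof.* A turnable horizontal line would give an optimal solution with $\mu-1$ horizontal lines. In general position, a line with at most one critical pair is turnable. For (b), every point passed by the sliding line enters a previously empty cell. No cells merge, so a split would contradict extremality. ∎

A thin line that is not turnable is called *stiff*, and so is its contact. Every thin horizontal line is stiff, and every stiff contact contains a large cell. A stiff line is *double* if both cells of its contact are large. Let $s(C)$ be the number of stiff contacts containing the cell $C$.

**Lemma 9.** *If a large cell $C$ has stiff contacts on its top and right sides, then its topmost and rightmost points are different. Consequently, $s(C)\le|C|$ for every large cell.*

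*Proof.* Let $C=[0,0]$, $T=[0,1]$, and $E=[1,0]$. The cell $[1,1]$ is empty, as the two lines are thin. Suppose that $z$ is both topmost and rightmost in $C$.

The cell $T$ is not entirely to the right of $z$, since the top line of $C$ is not turnable. Nor does it straddle $z$, since sliding the right line of $C$ to just right of $z$ would split it. So $T$ lies to the left of $z$. In the same way, $E$ lies below $z$.

Move the two lines to just left of and just below $z$. Then $z$ alone enters $[1,1]$, while $C\setminus\{z\}$, $T$, and $E$ stay in place. All other points passed enter empty cells, and no cells merge. This contradicts extremality.

For the second statement, assign to each stiff contact the extreme point of $C$ in its direction. Adjacent sides get different points by the first statement, and opposite sides by general position. ∎

A *gap* is a maximal sequence of empty cells in a row or column with nonempty cells at both ends. We give *credit* to four kinds of objects:

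- a gap has credit $1$;
- a line $\ell$ with $m(\ell)\ge3$ has credit $m(\ell)-2$;
- a large cell $C$ has credit $2|C|-2-s(C)$;
- a double line has credit $1$.

By Lemma 9 all credits are nonnegative. Let $D$ be their sum.

**Lemma 10.** $2n\ge 6\mu+2+D$.

*Proof.* Let there be $N$ nonempty cells, $g$ gaps, $b$ stiff lines, and $t$ thin turnable lines. In each row or column, the number of nonempty cells is one more than the total number of gaps and contacts in it. Hence
$$2N=|H|+|V|+2+g+\sum_\ell m(\ell).$$
The large cells and double lines have total credit $2(n-N)-b$. The lines with $m(\ell)\ge3$ have total credit $\sum_\ell(m(\ell)-2)+b+t$. Therefore
$$2n=3|H|+3|V|-t+2+D.$$

The $t$ turnable lines are vertical. We can choose at least $t/2$ of them, no two consecutive, and replace them by horizontal lines. The result is optimal, so $|V|-t/2\ge\mu$. Together with $|H|=\mu$, this proves the lemma. ∎

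As $D\ge0$, the upper bound of Theorem 2 follows.

**Lower bound.** It is enough to three-color the point separation example of [6, Lemma 10]. Let $k=\lfloor(n-1)/3\rfloor$. For $1\le i\le k$, give the points $(3i-2,3i-2)$, $(3i-1,3i)$, $(3i,3i-1)$ the colors $1,2,3$, respectively. Add the points $(j,j)$ for $3k<j\le n$, in color $1$.

The lines $x=3i-\frac12$ and $y=3i-\frac12$ form a solution. Each triple needs two lines through its bounding box, and no line meets two of these boxes. So an optimal solution has two lines per triple and no others. Separating $(3i+1,3i+1)$ from $(3i-1,3i)$ and from $(3i,3i-1)$ forces one line of each orientation in the $i$-th triple. Hence $\mu=k$, which completes the proof of Theorem 2.

## 4 Two colors in general position

We keep the setting of § 3, now with two colors, and show that the total credit must be large.

**Lemma 11.** $\mu\le 4D+4$.

Lemmas 10 and 11 give $2n\ge\frac{25}{4}\mu+1$, which is Theorem 3.

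### 4.1 Local configurations

A large cell is *rich* if its credit is positive, and *tight* otherwise. By Lemma 9, a tight cell has exactly two points and two stiff contacts. A row is *broken* if it contains a gap or is the top or bottom row. In an unbroken row the nonempty cells are consecutive.

A *block* consists of four nonempty cells around the crossing of a horizontal line $h$ and a vertical line $v$. It is a *box* if $m(h)=m(v)=2$. A box whose cells are singletons is a *square*.

Consider a tight cell whose two stiff contacts both lead to singletons. The three cells form an *elbow* if the two stiff lines are perpendicular, and a *post* if both are horizontal.

**Flipping.** Let $C=[0,0]$ be tight, with stiff contacts to $T=[0,1]$ and $E=[1,0]$. By Lemma 9, $C=\{p,q\}$ with $p$ above and to the left of $q$. Suppose that $T$ lies to the right of $p$ and $E$ lies above $q$. Each of these conditions is automatic when the cell concerned is a singleton, as its line is not turnable.

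To *flip* $C$, move the vertical line to just left of the leftmost point of $T$, and the horizontal line to just below the lowest point of $E$. Since neither line was turnable, both now pass between $p$ and $q$. We obtain
$$[0,0]=\emptyset,\qquad [0,1]=\{p\},\qquad [1,0]=\{q\},\qquad [1,1]=T\cup E.$$
With two colors, $T\cup E$ is monochromatic. All other points passed enter empty cells. So the new solution is again extremal, and no cell other than $C$ is split.

**Lemma 12.** *Let $h$ be the horizontal line of a box that has no rich cell, and let $C$ be a tight cell of the box. If the stiff vertical line at $C$ is not double, then the stiff horizontal line at $C$ is double, and the two cells in the contact of $h$ at $C$ can be separated by a vertical line.*

*Proof.* Let $C=[0,0]$ be the top right cell of the box, and use the notation above. By assumption $E$ is a singleton. The cells $[-1,0]=\{u\}$ and $[0,-1]=\{d\}$ are singletons too, since a tight cell in either place would give a second contact to a stiff line at $C$.

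Suppose that $T$ has a point to the left of $p$. Then $T$ straddles $p$, as the top line of $C$ is not turnable. So that line is double. Moreover $d$ is to the left of $p$, for otherwise we could slide the vertical line of the box to just left of $p$ and split $T$. Both conclusions follow.

Otherwise we flip $C$ and derive a contradiction. The point $u$ may move to $[-1,1]$, and $d$ may move to $[1,-1]$.

- If only $d$ moves, the vertical line of the box has no contact.
- If only $u$ moves, $h$ has no contact.
- If both move, $dq$ is the only possible critical pair of $h$.
- If neither moves, $h$ becomes thin, hence stiff, with a contact between $\{u\}$ and $[-1,-1]$. The latter cell is thus large. Before the flip it was tight, with stiff contacts on its left and bottom sides, so $[0,-2]$ and $[-2,0]$ were empty. The flip therefore changes nothing in rows $-1,-2$ or columns $-1,-2$. Now $[-1,-1]$ has two points and at least three stiff contacts.

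The first three cases contradict optimality or Observation 8(a). The last contradicts Lemma 9. ∎

**Lemma 13.** *If neither singleton of a post is in a broken row, then some vertical line $w$ with $m(w)\ge3$ has contacts at both singletons, and none in the row between them.*

*Proof.* The tight cell straddles both singletons, so two vertical lines can separate the colors within the post. They could replace its two horizontal lines, unless another column has points in the rows of both singletons. Hence such a column exists.

As the two rows are unbroken, both singletons have contacts on the same side, across a line $w$. The cell next to the tight cell on that side is empty, since the horizontal lines of the post are thin. If $m(w)=2$, then sliding $w$ up to the nearer singleton splits the tight cell. ∎

**Gadgets.** We call squares and elbows *gadgets*. A gadget has one horizontal and one vertical line, and contains all their contacts. Its horizontal line has exactly two critical pairs. No line belongs to two gadgets.

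In a square, both contacts of the horizontal line are colorful, and so is at least one contact of the vertical line. The square is therefore colored like a checkerboard. By Observation 5, its lines may be replaced by any lines that separate its own four colorful pairs.

Let $a_1,a_2,a_3,a_4$ be its points from left to right. Their colors alternate, since otherwise two vertical lines could replace the two lines of the square. So $a_2,a_3$ lie in one row, the *inner* row, and $a_1,a_4$ lie in the other, the *outer* row. For an elbow, the outer row is that of the tight cell, and the other row is inner.

```
     square              elbow
 a1     |     a4      a     a' |  e      outer row
 -------+-------      ---------+---
     a2 | a3             z     |         inner row
```

A gadget is *clean* if neither of its rows is broken.

**Lemma 14.** *A clean gadget has a point $z$ in its inner row whose cell is in contact with a cell of that row outside the gadget.*

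*Proof.* Otherwise the inner row contains only points of the gadget. The other line bounding this row then has only one contact, as two contacts would give a third contact to the vertical line of a square. So this line is stiff, and the cell beyond it straddles a point $z$ of the inner row. We can split this cell: for a square, slide its vertical line up to $z$, and for an elbow, flip. Both are impossible in an extremal solution. ∎

For each clean gadget $G$ we fix such a point $z$, its *anchor*. By reflection we put $G$ in *standard position*: $[0,0]=\{z\}$, the outer row is row $1$, and the vertical line of $G$ is the right side of column $0$. Then $[-1,0]$ is nonempty, and $[0,1]$ has exactly one point $a$ to the left of $z$. We write $h$ and $v$ for the lines of $G$, $w$ for the left side of column $0$, and $h^-$ for the bottom of row $0$.

**Lemma 15.** *In standard position, row $1$ has no points in negative columns. If $[-1,0]$ and $z$ differ in color, then some contact of $w$ contains a point of column $0$ to the left of $z$. In all cases $m(w)\ge2$.*

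*Proof.* The cell $[-1,1]$ is empty, as $h$ has no contact outside $G$. The first statement follows because row $1$ is unbroken.

If the second statement fails, slide $w$ to just left of $z$. The point $a$ enters $[-1,1]$, and it has the color of $[-1,0]$. So $h$ loses the critical pair $az$ and gains none, contradicting Observation 8(a). Finally, the only contact of a thin line is colorful, so the second statement rules out $m(w)=1$. ∎

If the contacts of $w$ lie exactly in rows $0$ and $-1$, we say that the clean gadget $G$ *follows* $h^-$. In that case $h^-$ and $w$ cross in a block. A horizontal line has at most one follower on each side. A gadget is *loaded* if its horizontal line has a follower. Thin lines have no followers, so a loaded gadget is a square.

**Lemma 16.** *A square has at most one follower. In a clean loaded square, the anchor is closer to the horizontal line of the square than the other inner point is.*

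*Proof.* Let $G$, in standard position, follow the line of a square $G'$. Then $G'$ has the lines $h^-$ and $w$, and the cells
$$[-1,0]=\{u\},\quad [0,0]=\{z\},\quad [-1,-1]=\{r\},\quad [0,-1]=\{d\}.$$
By Lemma 15, $d$ is to the left of $z$. So row $0$ is the outer row of $G'$, and $G'$ can have a follower only on this side.

Now let $G'$ be clean. The cell $[1,-1]$ is empty, as $v$ has no contact outside $G$. Hence the anchor of $G'$ is $r$, and row $-1$ has no points in positive columns.

Suppose that $d$ is higher than $r$. Move $w$ to just left of $z$, and $h^-$ to just below $d$. The colorful pairs of $G'$ remain separated, so the solution is good. The point $a$ enters column $-1$, where it faces $\{u,d\}$, which has its color. All other points raised into row $0$ are in columns where row $1$ is empty. So $h$ is left with one critical pair, a contradiction. ∎

**Lemma 17.** *Let $G$ be clean and loaded. There is a good solution containing $h^-$ in which every critical pair of $h^-$ is an old critical pair that avoids the anchor of $G$. If $h^-$ has two loaded followers, both anchors can be avoided at once.*

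*Proof.* Use standard position, so $z=a_2$. If $[0,-1]$ is empty or has the color of $z$, there is nothing to do. Otherwise move $v$ to just left of $z$, and $h$ to just below $z$. By Lemma 16, $a_3$ is lower than $z$. The new lines thus separate $\{z,a_4\}$ from $a_1$ and $a_3$, and the solution is good.

Row $0$ only loses points, and $z$ is among them. The only points that remain in rows $0,-1$ and change column go from $[0,-1]$ to $[1,-1]$. There they face $a_3$, which has their color. So $h^-$ gains no critical pair.

Suppose next that $h^-$ has loaded followers $G$ and $G^*$, the second with lines $h^*,v^*$. Rows $0$ and $-1$ are unbroken, so the contacts of $h^-$ fill an interval of columns. This interval contains $-1$ and $0$. It is bounded on the right by $v$, since $[1,-1]$ is empty. For the same reason it is bounded by $v^*$, necessarily on the left.

Both columns next to $v^*$ are thus negative. By Lemma 15, no pair is separated by exactly $h$ and $v^*$. Symmetrically, none is separated by exactly $h^*$ and $v$. Also, $h^-$ lies between $h$ and $h^*$, and $w$ lies between $v$ and $v^*$. Hence a pair separated only by lines of the two gadgets is separated only by lines of one of them. The two moves can therefore be made together, and the argument above applies at both ends. ∎

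By Lemma 17 and Observation 8(a), **a loaded gadget never follows the line of a square**, since that line would be left with at most one critical pair. So a gadget has at most one follower, and that follower has none.

### 4.2 The charging scheme

*Proof of Lemma 11.* Every horizontal line $h$ sends one unit of charge, by the first rule that applies.

1. Suppose $h$ belongs to a gadget $G$. If $G$ is not clean, charge one of its broken rows. Otherwise consider its line $w$.
   - If the contacts of $w$ are not in consecutive rows, a column next to $w$ has a gap. Charge that column.
   - If they are consecutive and $m(w)\ge3$, charge $w$.
   - In the remaining case $G$ follows $h^-$. Charge the object that $h^-$ charges.
2. If $m(h)\ge3$, charge $h$ itself.
3. If $h$ has two contacts in non-adjacent columns, a row next to $h$ has a gap. Charge that row.
4. If a contact of $h$ contains a rich cell, charge such a cell.
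5. If $m(h)=2$, its contacts form a block. If the vertical line of the block has at least three contacts, charge it. Otherwise the block is a box with a tight cell $C$. Charge the stiff vertical line at $C$ if it is double. If not, charge the stiff horizontal line at $C$, which is double by Lemma 12.
6. Now $h$ is thin, and its contact contains a tight cell $C$. If a stiff line at $C$ is double, charge it. Otherwise $C$ belongs to a post. Both lines of the post charge a broken row containing one of its singletons, if there is one. If there is none, they charge the line $w$ of Lemma 13.

A charge is *direct* unless it comes from the last case of Rule 1. A gadget and its follower account for at most two units. So each follower of a line adds at most two units to the charge sent by that line, and it adds two only if it is loaded.

We show that objects receive at most four times their credit, apart from one transfer described below and four units in total for the top and bottom rows. A row or column uses the credit of its gaps.

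**Rows.** Through each of its bounding lines a row receives at most two units. They come from a gadget and its follower, from a post, or from one line under Rule 3, which has no follower. So a row with a gap receives at most $4$. The top and bottom rows receive at most $2$ each.

**Columns.** If a gadget charges a column through a side $w$, then the vertical line of the gadget is consecutive with $w$. The line $w$ belongs to no gadget, as its contacts are not consecutive. Thus at most two gadgets charge the column directly, whether one side is used or both. It receives at most $4$.

**Vertical lines with $m\ge3$ contacts.** The lines that charge such a line under Rule 5 or 6 have no followers. If its contacts are not consecutive, these are its only charges. Each pair of successive contacts accounts for at most one block or one post, so the total is at most $2(m-1)\le4(m-2)$.

If its contacts are consecutive, it receives at most $m-1$ units under Rule 5, and at most two at each end under Rule 1. For $m\ge4$ we have $m+3\le4(m-2)$.

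For $m=3$, it suffices to show that if a loaded gadget $G$ charges the line directly, then the line $h^-$ of $G$ does not use Rule 5. Suppose it does, and put $G$ in standard position. Then $h^-$ has contacts only in columns $-1$ and $0$. By Lemma 17 and Observation 8(a), $[-1,0]$ or $[-1,-1]$ is large. For both cells, the top, bottom, and right lines are not thin. So the large cell is rich, and Rule 4 would have applied.

**Rich cells.** Only the two horizontal lines bounding a rich cell $C$ can charge it directly. If such a line has a follower, its contacts form a box containing $C$.

Suppose both lines charge $C$ directly. Neither belongs to a gadget, so each has at most one follower, and the total is at most $6$. It exceeds $4$ only if both have followers. Then $C$ lies in two boxes, and these have different vertical lines.

Suppose only one line charges $C$ directly. The total is at most $5$, with equality only if the line has two loaded followers. Then the four lines surrounding its box belong to these two squares.

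So whenever the total exceeds $4$, no side of $C$ is thin. Its credit is then at least $2$, which suffices.

**Horizontal lines with $m\ge3$ contacts.** Such a line $h$ receives at most $5$ units. This is too much only if $m=3$ and $h$ has two loaded followers. In that case its contacts lie in three consecutive columns, with the anchors in the first and last. By Lemma 17 and Observation 8(a), the middle contact contains a large cell $C$.

The sides of $C$ are $h$, the horizontal line of one follower, and the lines $w$ of the two followers. None is thin, so $C$ is rich. Neither of its horizontal sides uses Rule 4, so $C$ has received nothing. We transfer the fifth unit to $C$. No other line makes a transfer to $C$, since its other horizontal side belongs to a gadget.

**Double lines.** A line that directly charges a double line $\ell$ has a contact at one of the two cells of $\ell$. There are at most two such lines if $\ell$ is vertical, and at most three if it is horizontal. Lines under Rule 6 have no followers, so we may assume that some line $h$ charges $\ell$ under Rule 5.

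Let $C=[0,0]$ be the tight cell used, at the top right of its box. The top line of $C$ is thin. It belongs to no gadget, because $C$ has a double line. So $h$ can have a follower only from below. If $\ell$ is vertical, the total is at most $2+2$.

If $\ell$ is horizontal, its other cell is $[0,1]$. Neither vertical side of this cell has a contact in row $1$, so the cell lies in no box. Hence, among the at most three direct lines, only $h$ can have a follower.

This follower is not loaded. If it were, it would be a square, and its anchor would be in $[-1,-1]$ because the right line of $C$ is thin. Lemma 17 would leave $h$ with critical pairs only in its contact at $C$. Then $h$ would be turnable by Lemma 12, a contradiction. So the total is at most $3+1$.

All $\mu$ units are accounted for, and $\mu\le4D+4$. ∎

## 5 Conclusions

For arbitrary inputs, the worst-case number of free lines in the better orientation is $\lfloor n/3\rfloor$ for $n\ge 6$. In general position, the largest value of $\mu$ is $\lfloor(n-1)/3\rfloor$ as soon as three colors are allowed.

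We have not determined the optimal constant for two colors in general position. By [6] and Theorem 3, it lies between $0.3$ and $0.32$. Our proof repeatedly uses that the number of horizontal lines cannot be reduced, but it reduces the number of vertical lines only once, in Lemma 10. A symmetric treatment may lower the bound further. We leave open whether the ten-point construction of Kozma and Tan is asymptotically optimal.
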